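# How Many Hessian-Vector Products Is a Hessian Worth? Near-Tight Bounds for Second-Order Stationarity in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how many gradient and Hessian-vector queries a randomized algorithm needs to find an $(\epsilon_1,\epsilon_2)$-second-order stationary point when it may also evaluate $h$ full Hessians. The objective has a Lipschitz gradient, an $L_2$-Lipschitz Hessian and a bounded initial gap. For fixed problem constants, small $\epsilon_2\le\sqrt{L_2\epsilon_1}$ and polynomially large dimension, the answer is

$$\widetilde\Theta\Big(\epsilon_2^{-3}\min\big\{\epsilon_2^{-1/2},\ 1+(\epsilon_1\epsilon_2h)^{-1/2}+(\epsilon_2^3h)^{-1/4}\big\}\Big).$$

We also give the dependence on the error of inexact Hessians. If an exact Hessian costs $\bar d$ queries and $\epsilon_1=\epsilon_2=\epsilon$, the optimal cost is $\widetilde\Theta(\min\{\epsilon^{-7/2},\bar d+\bar d^{1/5}\epsilon^{-3}\})$. The main result is the lower bound. It rests on an explicit change of variables that turns large gradients into negative curvature. We also show that the exponent $1/5$ is optimal in every sufficiently large dimension for a related problem: tracking negative curvature of a slowly varying matrix using only matrix-vector products.

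## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is non-convex and has Lipschitz first and second derivatives. A point $x$ is an $(\epsilon_1,\epsilon_2)$-second-order stationary point (SOSP) if

$$\|\nabla f(x)\|\le\epsilon_1,\qquad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2.\tag{2}$$

Following Liu and Yang [11], we treat the two accuracies as independent. We consider the range $\epsilon_2\lesssim\sqrt{\epsilon_1}$, which contains the two usual targets $(\epsilon,\sqrt\epsilon)$ and $(\epsilon,\epsilon)$.

Liu and Yang asked how far the number of Hessian-vector products can be reduced. Their method NCG-B makes $O(\epsilon_2^{-3})$ negative curvature computations. Each one is cheap when the gradient is large, but still takes $\widetilde O(\epsilon_2^{-1/2})$ products in the worst case. A Newton-type method avoids these products by forming a Hessian at every step. Between the two extremes lie methods that form a Hessian occasionally and reuse it.

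Hessian reuse is well studied for a single accuracy. If a Hessian costs $\bar d$ gradients, a gradient norm of $\epsilon_1$ can be reached at cost $\widetilde O(\bar d+\bar d^{1/3}\epsilon_1^{-3/2})$ [1, 7], and lower bounds are given in [14]. These results leave open what a stricter curvature requirement costs.

This paper gives the trade-off for every Hessian budget and every Hessian accuracy, for small $\epsilon_2$ and high dimension. Measure distance in steps of length $\epsilon_2/L_2$, and measure progress by the decrease of one negative curvature step. A Hessian computed at distance $R$ reduces the cost of a step to about $\sqrt R$ products. The question is then how much progress an algorithm can demand before it travels a distance $R$.

- Gradients below $\epsilon_1$ can be ignored, so motion forced by the gradient yields progress linear in $R$.
- Motion forced by negative curvature yields progress $R^2$.

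The first regime leads to $\bar d^{1/3}$ and the second to $\bar d^{1/5}$. Theorem 1 turns this accounting into an algorithm. Theorem 2, the main result, shows that no randomized algorithm does better.

**Table 1.** Cost when an exact Hessian is priced at $\bar d$ queries and $\epsilon_2\lesssim\sqrt{\epsilon_1}$ is small. Problem constants and logarithms are omitted. Lower bounds are for high dimension.

| Work | Target | Bound | Cost |
|---|---|---|---|
| [5], [11] | $(\epsilon_1,\epsilon_2)$ | upper | $\epsilon_2^{-7/2}$ |
| [1], [7] | gradient | upper | $\bar d+\bar d^{1/3}\epsilon_1^{-3/2}$ |
| [15] | gradient | lower, first-order oracle | $\epsilon_1^{-7/4}$ |
| [8] | $(\epsilon_1,\epsilon_2)$ | lower | $\epsilon_2^{-3}$ |
| Corollary 1 | $(\epsilon_1,\epsilon_2)$ | upper and lower | $\min\{\epsilon_2^{-7/2},\ \bar d+\bar d^{1/3}\epsilon_1^{-1/3}\epsilon_2^{-7/3}+\bar d^{1/5}\epsilon_2^{-3}\}$ |

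Section 2 discusses related work and Section 3 fixes the model. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats priced Hessians and the tracking problem, and Section 7 concludes. The lemmas are proved in the appendix.

## 2 More Related Work

Agarwal et al. [2] and Carmon et al. [5] find $(\epsilon,\sqrt\epsilon)$-SOSPs with $\widetilde O(\epsilon^{-7/4})$ products. Doikov, Chayti and Jaggi [9] analyzed lazy Hessian updates and the cost model in which a Hessian has a price. Adil et al. [1] and L. Chen et al. [7] improved their dependence on the price from $\bar d^{1/2}$ to $\bar d^{1/3}$. Our step combines Hessian reuse with negative curvature and regularized Newton directions, as used by Royer and Wright [12].

The distinction between linear and quadratic motion appears in stochastic optimization. Q. Chen et al. [8], building on work cited there, obtain it from randomly signed curvature steps. We obtain it deterministically from a convex penalty around an anchor. A different anchored penalty is used in [5].

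Hidden chains with flat gates are due to Carmon et al. [6]. Arjevani et al. [3] introduced a chain that retains negative curvature, and [8] gives such a bound for randomized algorithms. Zhang et al. [15] prove the randomized $\Omega(\epsilon_1^{-7/4})$ bound, extending a deterministic bound of Zhou cited there. We use their device of disclosing hidden data on a schedule. Our quadratic is a matrix version of the weighted bridge described in [16, Section 4.1]. Wu et al. [14] prove gradient–Hessian lower bounds for a single accuracy, with no bound on the Hessian norm.

Simchowitz, El Alaoui and Recht [17] prove matrix-vector lower bounds for finding several eigenvectors in high dimension. Our tracking bound needs the number of queries to be proportional to the dimension. For this we build on the Wishart argument of Braverman et al. [4].

## 3 Preliminaries and Warm-up

Norms are Euclidean or operator norms unless marked Frobenius. The letters $c$ and $C$ denote positive absolute constants. The norm of a symmetric multilinear form is attained on the diagonal, so derivatives may be bounded along lines.

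**Assumption 1.** The function $f$ is twice differentiable, $\nabla f$ is $L_1$-Lipschitz, $\nabla^2f$ is $L_2$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

A *query* $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. A *Hessian query* also returns a symmetric matrix $H$ with $\|H-\nabla^2f(x)\|\le\epsilon_3$, where $\epsilon_3\ge0$. Algorithms must work for every such choice of $H$.

A *$(q,h)$-algorithm* makes at most $q$ queries, of which at most $h$ are Hessian queries. It may be randomized, and it may query or output arbitrary points. Arithmetic is not counted.

Define

$$N=\frac{L_2^2\Delta}{\epsilon_2^3},\qquad\kappa=\frac{L_1}{\epsilon_2},\qquad E=\frac{L_2\epsilon_1}{\epsilon_2^2},$$

and

$$\rho=\min\Big\{\kappa,\ 1+\frac{\epsilon_3}{\epsilon_2}+\frac N{Eh}+\sqrt{\frac Nh}\Big\},\tag{3}$$

with $\rho=\kappa$ when $h=0$. The condition $\epsilon_2\le\sqrt{L_2\epsilon_1}$ says that $E\ge1$.

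In all algorithms and proofs we replace $f$ by $y\mapsto(L_2^2/\epsilon_2^3)f(x_0+\epsilon_2y/L_2)$. After this *normalization*, the initial point is $0$, the gap is at most $N$, and the Lipschitz constants are $\kappa$ and $1$. Hessian queries have error at most $\epsilon_3/\epsilon_2$, and the target is an $(E,1)$-SOSP.

**Lemma 1** ([10]; see also [12]). *Let $M\in\mathbb R^{d\times d}$ be symmetric with $\|M\|\le L$. With probability at least $1-\delta$, the Lanczos method with a random start returns a unit vector $u$ with $u^\top Mu\le\lambda_{\min}(M)+\varepsilon$. It uses $O(1+\sqrt{L/\varepsilon}\log(2d/\delta))$ products with $M$.*

## 4 The Preconditioned Step and the TNC Algorithm

Algorithm 1 searches for negative curvature of a symmetric matrix $G$, available through products. It uses a known symmetric approximation $H$.

> **Algorithm 1: PNC$(G,H,R,\mu,\delta)$**
>
> 1. If $\lambda_{\min}(H)\le-4R$, return a corresponding unit eigenvector.
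> 2. Set $P=H+8RI$ and $M=P^{-1/2}(G+\mu I)P^{-1/2}$.
> 3. Obtain $u$ from Lemma 1 with $L=2$ and $\varepsilon=\mu/(11R)$.
> 4. If $u^\top Mu\le0$, return $P^{-1/2}u/\|P^{-1/2}u\|$. Otherwise return "none".

To keep an approximation useful for longer, we tie the iterate to the point $z$ where it was computed. We use the convex penalty

$$\psi(y)=\frac E4\Big(\sqrt{E^2+\|y\|^2}-E\Big).$$

Along a unit-speed line the square root has the form $\sqrt{a^2+t^2}$ with $a\ge E\ge1$. Differentiation gives the first three bounds below, and rationalizing the difference gives the last:

$$\|\nabla\psi\|\le\frac E4,\quad0\preceq\nabla^2\psi\preceq\frac I4,\quad\|D^3\psi\|\le1,\quad\psi(y)\ge\frac{\min\{\|y\|^2,E\|y\|\}}{10}.\tag{4}$$

> **Algorithm 2: Tethered negative curvature descent, TNC$(R,\delta)$**
>
> Set $\mu=1/8$, $\delta'=\delta/(3072N+1)$ and $x=z=0$. Obtain $H$ with $\|H-\nabla^2f(z)\|\le R$. Repeat:
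>
> 1. Let $\tilde f=f+\psi(\cdot-z)$, $g=\nabla\tilde f(x)$ and $G=\nabla^2\tilde f(x)$.
> 2. If PNC$(G,H,R,\mu,\delta')$ returns $v$, take $t=\pm\mu v$ with $g^\top t\le0$.
> 3. Otherwise find $s$ with $\|(G+3\mu I)s+g\|\le\mu^2$, by conjugate gradients preconditioned with $H+8RI$. If $\|s\|\le\mu$, return $x+s$. If not, take $t=\mu s/\|s\|$.
> 4. Set $x\leftarrow x+t$. If $\|x-z\|\ge R$, set $z\leftarrow x$ and obtain a new $H$.

The algorithm stops if it would exceed either of the budgets in the following theorem.

**Theorem 1.** *Suppose Assumption 1 holds and $\epsilon_2\le\min\{L_1,\sqrt{L_2\epsilon_1}\}$. For every integer $h\ge0$, every $\epsilon_3\ge0$ and every $\delta\in(0,1)$, TNC with a suitable $R$ is a $(q,h)$-algorithm with*

$$q=O\Big((N+1)\sqrt\rho\,\log\frac{d\kappa(N+2)}\delta\Big).$$

*It returns an $(\epsilon_1,\epsilon_2)$-SOSP with probability at least $1-\delta$.*

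**Remark.** The inexact Hessian is used only as a preconditioner, so its error may be much larger than $\epsilon_2$. In [11] it replaces the exact products, and its error must be at most $\epsilon_2/12$.

The proof uses two lemmas.

**Lemma 2.** *Let $R\ge1$, $0<\mu\le1$ and $\|G-H\|\le3R$. PNC uses $O(\sqrt{R/\mu}\log(2d/\delta))$ products with $G$. Any vector it returns satisfies $v^\top Gv\le-\mu$. If $\lambda_{\min}(G)\le-2\mu$, it returns "none" with probability at most $\delta$.*

**Lemma 3.** *Let $R\ge1$. Consider a run of TNC in which PNC has so far returned "none" only when $G\succ-2\mu I$. Each linear solve uses $O(\sqrt R\log(\kappa(N+2)))$ products. Each iteration either returns an $(E,1)$-SOSP of $f$ or decreases $\tilde f$ by at least $\mu^3/6$.*

*Proof of Theorem 1.* At the start of an iteration, $\|x-z\|<R$. Hence $\|G-H\|\le2R+\frac14\le3R$. Until PNC errs, Lemma 3 shows that after $j$ steps with the same anchor,

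$$f(x)\le f(z)-j\mu^3/6-\psi(x-z).$$

Summing over anchors shows that there are at most $3072N+1$ iterations. A union bound gives error probability at most $\delta$. By (4), the anchor moves at most $10N/(R\min\{R,E\})$ times.

If $\rho=\kappa$, take $R=\kappa$ and always use $H=0$. Otherwise $h\ge1$, and we take $R=11\rho$. Then $R\ge\epsilon_3/\epsilon_2$, so a Hessian query supplies $H$. Also $R\min\{R,E\}>10N/h$, so the anchor moves at most $h-1$ times. Lemmas 2 and 3 give the bound on $q$. ∎

## 5 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose*

$$\epsilon_2\le\sqrt{L_2\epsilon_1},\qquad\epsilon_2\le c\min\{L_1,\ L_2^2\Delta/L_1^2\},$$

*and suppose $d$ exceeds a fixed polynomial in $N$ and $E$. If a $(q,h)$-algorithm finds an $(\epsilon_1,\epsilon_2)$-SOSP with probability at least $1/2$ for every $f$ satisfying Assumption 1, then*

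$$q\ge cN\sqrt\rho.$$

**Remark.** The theorem holds for all $h$ and $\epsilon_3$, and it places no upper limit on $\epsilon_1$. For exact Hessians, fixed problem constants and $\epsilon_1=\epsilon_2=\epsilon$, the two theorems give

$$\widetilde\Theta\big(\min\{\epsilon^{-7/2},\ \epsilon^{-3}+\epsilon^{-15/4}h^{-1/4}\}\big).$$

Thus the first $O(1/\epsilon)$ Hessians save at most a logarithmic factor. Beyond that point, the saving grows as the fourth root of $h$.

### 5.1 A chain of hidden quadratics

Fix $C^\infty$ scalar functions with the following properties.

- $\Psi$ is even, zero on $[-1,1]$, convex on $[-2,2]$, nondecreasing on $[0,\infty)$ and constant on $[3,\infty)$. It satisfies $\Psi(2)=1$.
- $\Lambda\ge0$ has compact support and equals $t^2/2$ on $[-2,2]$.
- $\Theta$ is even and zero on $[-1,1]$. It satisfies $0\le\Theta''\le1$, with $\Theta''(t)=1$ for $|t|\ge2$.
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac18]$, and vanishes on $[\frac14,\infty)$.
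- $\alpha$ is nonincreasing on $[0,\infty)$, satisfies $\alpha'\le-1$ on $[0,16]$, and vanishes on $[17,\infty)$.

Set $\beta=1+\sup\Psi\cdot\sup|\Lambda''|$. Then

$$\Psi(b)\Lambda''(a)+\beta\Theta''(a)\ge1\qquad\text{for all }a\text{ and all }|b|\ge2.\tag{5}$$

Let $m,k,B,n$ be positive integers. Put $R=m^2$, and assume $k\le R^2$ and $n\ge2k$.

**One block.** A block has variables $x=(x^0,\dots,x^m)\in(\mathbb R^n)^{m+1}$ and $z\in\mathbb R^n$. We call $x^i$ its $i$-th *layer*. Its hidden data are orthogonal matrices $U_0,\dots,U_m$ and a unit vector $u$, the *key*.

For $1\le j\le2k$, let $e_j$ be the $j$-th coordinate vector and define

$$y_j^0=U_0e_j,\qquad y_j^i=U_iy_j^{i-1},\qquad a_j=\langle y_j^0,x^0\rangle,\qquad b_j=\langle y_j^m,x^m\rangle.$$

Put $b_0=2$ and $\tau=\|z-Ru\|^2/R^2$. Let $\omega_0=\omega_m=1$, and let $\omega_i=\sqrt m$ for $0<i<m$. Define

$$Q(x)=\beta m\sum_{i=1}^m\|\omega_ix^i-\omega_{i-1}U_ix^{i-1}\|^2,$$

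$$\phi(x,z)=Q(x)+\frac{\|x\|^2}{12}-\sum_{j=1}^{2k}\Big[\Psi(b_{j-1})\Lambda(a_j)+\beta\Theta(a_j)-16\beta\,\Theta(b_j/2)\Big]-\alpha(\tau)\sum_{j=k+1}^{2k}\Psi(b_j).$$

Once $|b_{j-1}|\ge2$, inequality (5) creates negative curvature for every value of $a_j$. Removing it requires a large $b_j$, and the vector defining $b_j$ lies $m$ layers away. When all the $b_j$ are large, the last term pulls $z$ toward $Ru$.

**Joining the blocks.** Let $r_0=C_0R$, where $C_0\ge6$ is an absolute constant chosen in Appendix B. Put

$$V(x)=7\beta R\|x\|^2,\qquad\sigma(x)=\chi\big(\|x\|^2/(8r_0^2)\big).$$

Take $B$ blocks, indexed by $\ell$, and set $\tau_0=0$. The hard function is

$$F=\sum_{\ell=1}^B\Big[V(x_\ell)-\chi(\tau_{\ell-1})\,\sigma(x_\ell)\big(V(x_\ell)-\phi_\ell(x_\ell,z_\ell)\big)+R^2\Theta(\|z_\ell\|/R)\Big].\tag{6}$$

The data of block $\ell$ are invisible until $z_{\ell-1}$ approaches $Ru_{\ell-1}$. The Hessian then changes by order $R$ over a distance of order $R$.

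We call each of the $2B$ vector variables $x_\ell,z_\ell$ a *slot*.

**Lemma 4.** *For every choice of the hidden data, the following hold.*

*(a) $F(0)=0$, $F\ge-CBk$, $\|D^2F\|\le CR$ and $\|D^3F\|\le C$.*

*(b) Every slot $w$ satisfies $\|\nabla_wF\|\le CR(R+\|w\|)$. If $\|w\|\ge r_0$, then $\langle\nabla_wF,w\rangle\ge\|w\|^2/12$.*

*(c) At every point with $\tau_B>1/8$, some slot $w$ satisfies*

$$\|\nabla_wF\|\ge k/(2R)\qquad\text{or}\qquad\lambda_{\min}(\nabla^2_{ww}F)\le-1/6.$$

**Lemma 5.** *Draw all matrices and keys independently and uniformly, and let $n$ be a sufficiently large polynomial in $m,k,B$. If $h+q/(km)<B$, then any $(q,h)$-algorithm run on $F$ with exact Hessians outputs a point with $\tau_B>1/8$ with probability at least $3/4$.*

### 5.2 Turning gradients into negative curvature

Lemma 4(c) is useful only when the gradient tolerance is below $k/(2R)$, which is at most $R/2$. The fourth-root regime in (3) requires larger tolerances. The next lemma removes this restriction.

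The idea is to represent each slot by a point on a sphere, and to represent that point by a long product of small rotations. A commutator of rotations leaves the point fixed to first order, while moving it in any chosen tangent direction to second order. A gradient on the sphere therefore becomes negative curvature in the rotation variables. This use of commutators is classical in geometric control.

**Lemma 6.** *There is an absolute constant $\nu\in(0,1/12)$ with the following property. Let $k=R^2$ and $E\ge1$. There is a smooth map $\Phi$, independent of the hidden data and defined on a Euclidean space of dimension polynomial in $n,m,B,E$, such that*

$$\widehat F(\zeta)=F(\Phi(\zeta))+\frac\nu2\|\zeta\|^2$$

*satisfies the bounds of Lemma 4(a). Moreover, if $\zeta$ is an $(E,\nu)$-SOSP of $\widehat F$, then $\tau_B\le1/8$ at $\Phi(\zeta)$.*

*Proof of Theorem 2.* Given $m$ and $B$, put $k=R\min\{R,\lceil3E\rceil\}$. If $\lceil3E\rceil\le R$, let $F_*=F$, and note that $k/(2R)>E$. Otherwise $k=R^2$, and we let $F_*=\widehat F$. In both cases an $(E,\nu)$-SOSP of $F_*$ yields a point with $\tau_B\le1/8$. By the chain rule, a query to $\widehat F$ can be answered by one query of the same type to $F$.

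Let $C_1\ge1$ bound the constants of Lemma 4(a) for $F_*$. Put $C_2=(C_1/\nu)^3$ and

$$f(y)=C_1^2\nu^{-3}F_*(\nu y/C_1).$$

This function has a $1$-Lipschitz Hessian, satisfies $\|\nabla^2f\|\le C_2R$, and has gap at most $C_2Bk$. Its $(E,1)$-SOSPs rescale to $(E,\nu)$-SOSPs of $F_*$. Unused coordinates may be added to reach dimension $d$. Lemma 5 therefore gives

$$h+\frac q{km}\ge B\qquad\text{whenever }C_2R\le\kappa\text{ and }C_2Bk\le N.\tag{7}$$

Choose

$$m=\max\Big\{1,\Big\lfloor\sqrt{\rho/(64C_2)}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac N{C_2k}\Big\rfloor.$$

For small $c$, the hypotheses give $\kappa\ge C_2$ and $N\ge C_2\kappa^2$. Hence $C_2R\le\kappa$ and $k\le\kappa^2$. It follows that $Bk\ge N/(2C_2)$ and that (7) applies. Also $m=\Omega(\sqrt\rho)$.

If $m=1$, then $k=1$. We may assume $h\le q$, so (7) gives $q=\Omega(N)$, as required.

Suppose $m\ge2$. Then $\rho\ge4$ and $R\le\rho/(64C_2)$. Either $h=0$, or one of the following holds.

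- $\epsilon_3/\epsilon_2\ge\rho/4$. The zero matrix is then a valid answer to every Hessian query, so (7) applies with $h=0$.
- $N/(Eh)\ge\rho/4$. Since $k\le4ER$, we get $hk\le N/(4C_2)$.
- $\sqrt{N/h}\ge\rho/4$. Since $k\le R^2$, we again get $hk\le N/(4C_2)$.

In every case (7) applies with $h\le B/2$. Thus $q\ge kmB/2=\Omega(N\sqrt\rho)$. Since $m,k,B\le N$, the dimension is polynomial in $N$ and $E$. ∎

## 6 Extensions and Discussions

### 6.1 Hessians with a price

Suppose an ordinary query costs $1$ and an exact Hessian query costs $\bar d\ge1$.

**Corollary 1.** *Under the hypotheses of Theorem 2, the least worst-case cost of finding an $(\epsilon_1,\epsilon_2)$-SOSP with probability at least $1/2$ is*

$$\widetilde\Theta\Big(\min\Big\{N\sqrt\kappa,\ \bar d+N\big(\bar d^{1/5}+(\bar d/E)^{1/3}\big)\Big\}\Big).\tag{8}$$

*Proof.* For the upper bound, either take $h=0$, or take

$$R=\max\{\bar d^{2/5},(\bar d/E)^{2/3}\},\qquad h=\Big\lceil\frac N{R\min\{R,E\}}\Big\rceil.$$

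In the second case $\rho\le3R$ and $\bar dh\le\bar d+N\sqrt R$. Now apply Theorem 1.

For the lower bound, an algorithm of cost $K$ is a $(\lfloor K\rfloor,\lfloor K/\bar d\rfloor)$-algorithm. If the resulting $\rho$ equals $\kappa$, Theorem 2 gives $K\ge cN\sqrt\kappa$. Otherwise $K\ge\bar d$, and Theorem 2 gives

$$K\ge cN(N\bar d/K)^{1/4},\qquad K\ge cN\big(N\bar d/(EK)\big)^{1/2}.$$

Solving for $K$ proves (8). ∎

### 6.2 Tracking negative curvature with products only

A Hessian can be assembled from $d$ products. So the upper bound in (8), with $\bar d=d$, holds in every dimension without Hessian queries. One might hope to do better by recycling Krylov subspaces, without ever assembling a matrix. We rule this out for the following eigenvector problem.

In round $t=1,\dots,T$, a solver may multiply vectors by an unknown symmetric matrix $H_t\in\mathbb R^{d\times d}$. It then outputs a unit vector $v_t$. It is *correct* if $v_t^\top H_tv_t\le-1/2$ whenever $\lambda_{\min}(H_t)\le-1$. The solver has unlimited memory. Each matrix may depend on the earlier outputs, subject to

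$$\|H_t-H_s\|\le3\sqrt{|t-s|}+|t-s|/E.\tag{9}$$

The two terms model motion caused by negative curvature and motion caused by the gradient.

**Theorem 3.** *Let $E\ge1$, let $d$ exceed an absolute constant, and let $T\ge d$. Suppose a randomized solver is correct in all rounds with probability at least $1/2$ on every sequence satisfying (9). Then in the worst case it uses*

$$\Omega\big(T(d^{1/5}+(d/E)^{1/3})\big)$$

*products. This is attainable up to a factor $O(\log(dT))$.*

For a positive definite matrix $A$ and a subspace $\mathcal V$, let $A_{\mathcal V}$ be the compression of $A$ to $\mathcal V$. Define

$$\Xi_\eta(\mathcal V)=\log\det\big(I+\eta A_{\mathcal V}^{-1}\big).$$

By eigenvalue interlacing, $\Xi_\eta$ is nondecreasing in $\mathcal V$.

We use a theorem of Szarek [13, Theorem 1.2]. Let $s_j$ be the $j$-th smallest singular value of an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Then

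$$\Pr(cj/n\le s_j\le Cj/n)\ge1-Ce^{-cj^2}\qquad(1\le j\le n/2).\tag{10}$$

**Lemma 7.** *Let $d\ge8$ and $A=WW^\top$, where $W\in\mathbb R^{d\times d}$ has independent $\mathcal N(0,1/d)$ entries. Let $\mathcal V$ be the span of at most $q\le d/2$ adaptively chosen vectors on which $A$ is queried. For $d^{-2}\le\eta\le1$, we have $\mathbb E\,\Xi_\eta(\mathcal V)\le Cq\sqrt\eta$.*

*Proof of Theorem 3.* For a large constant $C_3$, define $R$ by $C_3R^{3/2}\min\{R,E\}=d$, and let $k=\lceil R\min\{R,E\}\rceil$. Then $\sqrt R=\Theta(d^{1/5}+(d/E)^{1/3})$.

For the upper bound, assemble $H_t$ every $k$ rounds. By (9), the stored matrix always has error $O(R)$. Apply Lemma 2 with $\mu=1/2$ and failure probability $1/(2T)$ per round.

For the lower bound, divide time into cycles of $201k$ rounds, and draw an independent $A$ as in Lemma 7 for each cycle. Call $A$ *good* if $\|A\|\le5$ and $RA$ has at least $k$ eigenvalues in $[0,1]$. For large $C_3$ and $d$, this has probability at least $0.99$, by (10) and because $\|W\|\to2$ in probability. Replace $A$ by zero if it is not good. Set

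$$H_t=\theta_tRA-2I+2\Pi_t.$$

Here $\theta_t$ rises linearly from $0$ to $1$ over $100k$ rounds, stays at $1$ for $k$ rounds, and returns to $0$ over $100k$ rounds. In the middle $k$ rounds, $\Pi_t$ is the orthogonal projection onto the span of the earlier outputs from those rounds. Otherwise $\Pi_t=0$. Condition (9) holds because

$$\|H_t-H_s\|\le2+10R\min\{1,|t-s|/(100k)\}.$$

Suppose $A$ is good. In the middle rounds $\Pi_t$ has rank less than $k$, so $\lambda_{\min}(H_t)\le-1$. Correct outputs then satisfy

$$R\,v_t^\top Av_t+2\|\Pi_tv_t\|^2\le3/2.$$

Let $Y$ have these $k$ outputs as its columns. Gram–Schmidt gives $\det(Y^\top Y)\ge4^{-k}$, and Hadamard's inequality gives $\det(RY^\top AY)\le(3/2)^k$. So the compression of $RA$ to their span has determinant at most $6^k$. Convexity of $s\mapsto\log(1+e^{-s})$ yields

$$\Xi_{1/R}(\operatorname{range}Y)\ge k\log(7/6).$$

Let $q_0=\lfloor c_1k\sqrt R\rfloor$ for a small constant $c_1$. For large $d$ we have $k\le q_0\le d/4$. Simulate a cycle with the unreplaced $A$, stopping if the solver asks for more than $q_0$ products. Then query the outputs of the middle rounds as well. Lemma 7 and Markov's inequality show that, with probability at least $0.99$, the cycle is not simultaneously good, correctly answered and finished within $q_0$ products.

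By Markov's inequality again, with probability at least $0.96$, at least half of the cycles are good and either contain an error or use more than $q_0$ products. The solver is correct with probability at least $1/2$. Hence some run uses at least $\frac12q_0\lfloor T/(201k)\rfloor=\Omega(T\sqrt R)$ products. ∎

### 6.3 Some detailed comparison

The construction in [15] keeps all its quadratic matrices visible from the start, so a single Hessian query would reveal them. In (6) they appear one block at a time. Revealing the next block releases $O(R\min\{R,E\})$ units of function value. This matches the progress that the penalty (4) guarantees before a new Hessian is needed.

For the target $(\epsilon,\epsilon)$, setting $\epsilon_1=\epsilon^2$ in the rates of [1, 7] suggests a cost of $\bar d+\bar d^{1/3}\epsilon^{-3}$. This improves on $\epsilon^{-7/2}$ only for $\bar d\ll\epsilon^{-3/2}$. Corollary 1 shows that, up to logarithms, Hessians help exactly when $\bar d\ll\epsilon^{-5/2}$.

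## 7 Conclusions

For small $\epsilon_2\le\sqrt{L_2\epsilon_1}$ and high dimension, we have determined the trade-off between Hessians and Hessian-vector products up to a logarithm. The result covers every Hessian budget and every Hessian accuracy.

One question remains open. The hard instances behind Corollary 1 may have dimension much larger than the price $\bar d$. We have therefore not shown that $d^{1/5}\epsilon_2^{-3}$ is a lower bound for optimization in dimension $d$ with products only. Theorem 3 proves that exponent for the tracking problem, but an optimization algorithm need not solve that problem.

## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* A vector returned in line 1 satisfies $v^\top Gv\le-R\le-\mu$. Otherwise,

$$P\succeq4RI,\qquad G+5RI\preceq P\preceq G+11RI.\tag{11}$$

Hence $-\frac74I\preceq M\preceq I$, and Lemma 1 gives the cost. The test $u^\top Mu\le0$ is equivalent to $v^\top Gv\le-\mu$ for the vector in line 4.

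Suppose a unit vector $w$ has $w^\top Gw\le-2\mu$. Then $w^\top(G+\mu I)w\le-\mu$ and $w^\top Pw\le11R$. So $\lambda_{\min}(M)\le-\mu/(11R)$, and the test passes whenever the Lanczos method succeeds. ∎

*Proof of Lemma 3.* By (4), $\nabla^2\tilde f$ is $2$-Lipschitz. A step of length $\mu$ therefore changes $\tilde f$ by at most $g^\top t+\frac12t^\top Gt+\mu^3/3$. For a negative curvature step, this is at most $-\mu^3/6$.

In line 3 of Algorithm 2, put $K=G+3\mu I\succeq\mu I$. If $\|s\|>\mu$, write $t=\theta s$ with $0<\theta<1$. Then

$$g^\top t+\tfrac12t^\top Gt\le\mu^3-(\theta-\theta^2/2)s^\top Ks-\tfrac32\mu^3\le-\tfrac12\mu^3,$$

which gives the same decrease.

If $\|s\|\le\mu$, then

$$\|\nabla\tilde f(x+s)\|\le\|g+Gs\|+\|s\|^2\le5\mu^2,\qquad\nabla^2\tilde f(x+s)\succeq-4\mu I.$$

By (4), $x+s$ is an $(E,1)$-SOSP of $f$.

It remains to bound the cost of the solve. By (11), $K\preceq P\preceq(1+11R/\mu)K$. So preconditioned conjugate gradients reduce the error in the $K$-norm by a factor $2e^{-cj/\sqrt R}$ in $j$ steps. The condition number of $K$ is $O(\kappa)$. Earlier descent gives $\tilde f(x)-\inf\tilde f\le N$, and hence $\|g\|^2\le2(\kappa+1)N$. The stated number of steps thus gives a residual of at most $\mu^2$. ∎

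## Appendix B. Proof of Lemma 4

**Basic inequalities.** Integrating $\Theta''$ gives

$$t^2/4-2\le\Theta(t)\le t^2/2,\qquad t^2/2-2\le t\Theta'(t)\le t^2.$$

Telescoping and the Cauchy–Schwarz inequality give

$$\beta\sum_j(a_j-b_j)^2\le\beta\|x^m-U_m\cdots U_1x^0\|^2\le Q(x)\le4\beta R\|x\|^2.$$

The functions $\Psi$, $\Lambda$, $\alpha$, $t\Psi'(t)$ and $t\Lambda'(t)$ are bounded. Using $a_j^2\le2(a_j-b_j)^2+2b_j^2$, we obtain

$$-Ck\le\phi\le V,\qquad\langle\nabla_x\phi,x\rangle\ge\|x\|^2/6-Ck.\tag{12}$$

Since $k\le R^2$, we can choose $C_0\ge6$ so that the last expression is at least $\|x\|^2/12$ whenever $\|x\|\ge r_0$.

**Part (a).** Each summand of (6) is a convex combination of $V$ and $\phi_\ell$, plus a nonnegative term. All of these vanish at the origin. So $F(0)=0$ and $F\ge-CBk$.

The $a_j$ and $b_j$ are orthonormal coordinates, and each occurs in boundedly many terms. The two sums over $j$ in $\phi$ therefore have bounded second and third derivatives. On the support of $\sigma$, their values are $O(R^2)$ and their gradients are $O(R)$.

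For $0\le i\le3$, the $i$-th derivatives of $\alpha(\tau)$, $\chi(\tau)$ and $\sigma$ are $O(R^{-i})$. By the product rule, the $i$-th derivative of $\chi(\tau_{\ell-1})\sigma(V-\phi_\ell)$ is $O(R^{3-i})$.

The term $V$ is quadratic with Hessian $O(R)$. The term $R^2\Theta(\|z\|/R)$ has gradient norm at most $\|z\|$ and bounded second and third derivatives. Each slot occurs in at most two summands of (6). This proves (a) and the first claim of (b).

**Part (b).** As a function of $x_\ell$, and up to a constant, $F$ equals $(1-\theta)V+\theta\phi_\ell$ with $\theta=\chi(\tau_{\ell-1})\sigma(x_\ell)$. The weight $\theta$ is radially nonincreasing, and $V\ge\phi_\ell$. Differentiating $\theta$ therefore adds a nonnegative term to the radial derivative. The claim follows from (12).

If $\|z_\ell\|\ge6R$, then $\tau_\ell\ge25$. Only the last term of (6) then depends locally on $z_\ell$. It gives $\langle\nabla_{z_\ell}F,z_\ell\rangle\ge\|z_\ell\|^2/2-2R^2\ge\|z_\ell\|^2/12$.

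**Part (c).** Let $\ell$ be the first index with $\tau_\ell>1/8$. Then $\chi(\tau_{\ell-1})=1$. There are three cases.

*Case 1: $\|x_\ell\|\ge r_0$.* Part (b) gives $\|\nabla_{x_\ell}F\|\ge R/2\ge k/(2R)$.

In the other two cases $\|x_\ell\|<r_0$, so $F$ equals $\phi_\ell$ plus a constant, locally in $x_\ell$.

*Case 2: some $|b_j|<2$.* Take the first such $j$, and let $v=(y_j^i/\omega_i)_{i=0}^m$. Then $\|v\|^2\le3$. Moving along $v$ preserves $Q$, changes $a_j$ and $b_j$ at unit rate, and preserves all the other $a$'s and $b$'s.

We have $\Theta''(b_j/2)=0$ and $\Psi''(b_j)\ge0$, and every coefficient of $\Psi(b_j)$ in $\phi_\ell$ is nonpositive. By (5),

$$v^\top\nabla^2_{xx}\phi_\ell\,v\le\|v\|^2/6-1\le-\|v\|^2/6.$$

*Case 3: all $|b_j|\ge2$.* Differentiate in $z_\ell$ along the unit vector in the direction of $z_\ell-Ru_\ell$. The derivative of $\tau_\ell$ is $2\sqrt{\tau_\ell}/R\ge1/(2R)$. Three terms can depend on $z_\ell$, and each has a nonnegative derivative.

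- For the gate of block $\ell+1$, this follows from $\chi'\le0$ and $V\ge\phi_{\ell+1}$.
- For $-\alpha(\tau_\ell)\sum_{j>k}\Psi(b_j)$, it follows from $\alpha'\le0$. If $\tau_\ell\le16$, this derivative is at least $k/(2R)$.
- The term $R^2\Theta(\|z_\ell\|/R)$ vanishes for $\|z_\ell\|\le R$. Elsewhere its derivative is at least $R\Theta'(\|z_\ell\|/R)\frac{\|z_\ell\|-R}{\|z_\ell\|+R}$. If $\tau_\ell>16$, then $\|z_\ell\|>3R$, and this is at least $R/2$.

Hence $\|\nabla_{z_\ell}F\|\ge k/(2R)$. ∎

## Appendix C. Proof of Lemma 5

Fix the algorithm's random seed, and treat its output as one more query. Divide the queries into *phases*. A phase ends after its $km$-th query or its first Hessian query, whichever comes first. At most $h+q/(km)<B$ phases end before the output. The output therefore belongs to one of the phases $1,\dots,B$.

**A simulated oracle.** At the start of phase $\ell$, all data of the earlier blocks are disclosed. Let $S=2k(m+1)$, and list the vectors of block $\ell$ in the order

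$$(\xi_1,\dots,\xi_S)=(y_1^0,\dots,y_1^m,\ y_2^0,\dots,y_{2k}^m).$$

Round $t$ of the phase has four steps.

1. The algorithm chooses a query. Let $x$ and $v$ be the components of its point and direction in the slot $x_\ell$.
2. The vector $\xi_t$ is disclosed.
3. The products $U_ix^{i-1}$ and $U_iv^{i-1}$ are disclosed for $1\le i\le m$.
4. The products $U_i^\top x^i$ and $U_i^\top v^i$ are disclosed for $1\le i\le m$.

Call the query *clean* if both of the following hold.

- $\tau_{\ell'}>1/4$ for every $\ell'\ge\ell$.
- $|\langle\xi_s,x^i\rangle|\le\|x\|/(2r_0)$ for every $s\ge t$, where $i$ is the layer of $\xi_s$.

Near a clean query, all later blocks are switched off. If $\|x\|>\sqrt2r_0$, block $\ell$ is switched off as well. Otherwise every $a_j$ or $b_j$ whose vector has index at least $t$ lies in $(-1,1)$. The terms containing $\Psi$ or $\Theta$ of such a coordinate then vanish locally. This includes the entire term containing $\alpha(\tau_\ell)$, because $t\le km$.

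The remaining terms of $\phi_\ell$ involve only $Q$ and $\xi_1,\dots,\xi_t$. The simulated oracle answers using these terms and the earlier blocks, with all later blocks switched off. The disclosed products suffice for an ordinary query. For a Hessian query, the oracle first discloses all of block $\ell$, and the phase ends.

If every simulated query is clean, the real and simulated runs coincide, and the output has $\tau_B>1/4$. It remains to bound the probability of an unclean query in the simulation.

**The keys.** The queries of phase $\ell$ are independent of $u_\ell,\dots,u_B$. The event $\tau\le1/4$ implies $z\ne0$ and $\langle z,u\rangle^2\ge\frac34\|z\|^2$. This has probability at most $2/n$. The first condition therefore fails somewhere with probability at most $2B^2km/n$.

**The chain vectors.** Fix a phase. Its matrices are independent of the preceding history. For the analysis, treat its last query as an ordinary one and extend the phase to $S$ rounds with zero queries. Each disclosure is then one product with some $U_i$ or $U_i^\top$.

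Given the previous products, $U_i$ is known on a subspace $\mathcal D_i$, and it is a uniformly random isometry from $\mathcal D_i^\perp$ onto $(U_i\mathcal D_i)^\perp$. Write $a=a_\parallel+a_\perp$ with $a_\parallel\in\mathcal D_i$ and $a_\perp\perp\mathcal D_i$. If $a_\perp\ne0$, then

$$U_ia=U_ia_\parallel+\|a_\perp\|g,\tag{13}$$

where $g$ is a uniform unit vector in $(U_i\mathcal D_i)^\perp$. Likewise, a product with $U_i^\top$ draws at most one uniform unit vector in $\mathcal D_i^\perp$. Call these vectors *fresh*.

The *record* of a layer is the span of all query components and fresh vectors that have appeared in it so far. It contains all products disclosed in that layer. Each round adds at most two query components and five fresh vectors to a layer, so a record has dimension at most $7S$.

The projection of a fresh vector onto the current record of its layer has expected squared norm at most $7S/(n-7S)$. Put $\eta=1/(6Sr_0)$. By Markov's inequality, all these projections, in all phases, have norm at most $\eta$, except with probability

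$$\frac{35B(m+1)S^2}{(n-7S)\eta^2}.$$

Assume that they do. Let $\pi_s$ be the norm of the projection of $\xi_s$ onto the record of its layer just before its disclosure. That record contains the query components of all rounds $t\le s$.

If $\xi_s=U_0e_j$, then $\xi_s$ is fresh and $\pi_s\le\eta$. Otherwise $\xi_s=U_i\xi_{s-1}$, and (13) gives

$$\pi_s\le\|\operatorname{proj}_{\mathcal D_i}\xi_{s-1}\|+\eta.$$

After step 3 of round $s-1$, the space $\mathcal D_i$ lay inside the record that defines $\pi_{s-1}$. Since then it has gained at most two orthonormal directions, both in step 4. These are fresh vectors drawn after $\xi_{s-1}$ entered the record. Hence $\pi_s\le\pi_{s-1}+3\eta$.

It follows that $\pi_s\le3S\eta=1/(2r_0)$ for every $s$, which is the second condition. A polynomially large $n$ makes the two failure probabilities sum to at most $1/4$. ∎

## Appendix D. Proof of Lemma 6

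**The map.** Put $r=2r_0$ and $\nu=10^{-6}/C_0$. Let $M\ge160$ be a multiple of $4$, chosen below. Replace a slot $w\in\mathbb R^{n'}$ by a tuple $\zeta_w=(\Omega_1,\dots,\Omega_M)$ of skew-symmetric matrices of order $n'+2$, with the Frobenius norm. Define

$$p(\zeta_w)=r\,e^{A_1}\cdots e^{A_M}e_{n'+2},\qquad A_i=\frac{\Omega_i}{r\sqrt M}.$$

Then $\|p\|=r$. Let $w$ be the first $n'$ coordinates of $p$. Doing this for every slot defines $\Phi$, with $\Phi(0)=0$.

**Derivative bounds.** For skew-symmetric $A$ and $A'$, Duhamel's formula gives $\|\frac{d^j}{ds^j}e^{A+sA'}\|\le\|A'\|^j$. Along a line with direction $\dot\zeta_w$, the product rule therefore gives

$$\|p^{(j)}\|\le r\Big(\sum_i\frac{\|\dot\Omega_i\|}{r\sqrt M}\Big)^j\le r^{1-j}\|\dot\zeta_w\|^j.\tag{14}$$

On the range of $\Phi$, Lemma 4(b) gives $\|\nabla_wF\|\le CR^2$. Along a unit direction, the chain rule and (14) show that

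$$|(F\circ\Phi)''|\le CR+\frac{CR^2}r,\qquad|(F\circ\Phi)'''|\le C+\frac{CR}r+\frac{CR^2}{r^2}.$$

So $\widehat F$ satisfies the bounds of Lemma 4(a), with constants independent of $M$.

Also $\|\nabla(F\circ\Phi)\|\le CR^2\sqrt B$. Any point with $\|\nabla\widehat F\|\le E$ thus satisfies $\|\zeta\|\le(E+CR^2\sqrt B)/\nu$. Choose $M$, polynomially large, so that $\|A_i\|\le1/2$ at every such point.

**Prescribing a variation.** Fix such a point and one slot. The derivative of $e^{A+sA'}e^{-A}$ at $s=0$ is

$$\mathcal J_A(A')=\int_0^1e^{tA}A'e^{-tA}\,dt.$$

This map preserves skew-symmetry, and $\|\mathcal J_A(A')-A'\|_F\le\|A\|\|A'\|_F$. For $\|A\|\le1/2$ it therefore has an inverse of norm at most $2$.

Let $P_i=e^{A_1}\cdots e^{A_{i-1}}$. Given skew-symmetric $X_1,\dots,X_M$, choose $\dot A_i=\mathcal J_{A_i}^{-1}(P_i^\top X_iP_i)$. Along the corresponding line,

$$p(s)=\prod_{i=1}^M\Big(I+sX_i+\frac{s^2}2Z_i+o(s^2)\Big)p,\qquad\|Z_i\|\le4\|X_i\|_F^2.$$

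Consequently,

$$\|\dot\zeta_w\|^2\le4r^2M\sum_i\|X_i\|_F^2,\qquad p'=\sum_iX_ip,\qquad p''=\Big(2\sum_{i<j}X_iX_j+\sum_iZ_i\Big)p.\tag{15}$$

We use two choices of the $X_i$.

*First-order motion.* Given a unit vector $v\perp p$, take every $X_i=(vp^\top-pv^\top)/(Mr^2)$. By (14), (15) and the identity $\|p(s)\|=r$,

$$p'=v,\qquad\|\dot\zeta_w\|^2\le8,\qquad\|p''\|\le8/r,\qquad\langle p'',p\rangle=-1.\tag{16}$$

*Second-order motion.* Given a unit vector $a\perp p$, choose a unit vector $e$ orthogonal to both $a$ and $p$. Let

$$X=ae^\top-ea^\top,\qquad Y=(ep^\top-pe^\top)/r.$$

Then $[X,Y]p=ra$. Let $X_i$ equal $4/M$ times $X$, $Y$, $-X$ and $-Y$ on the four consecutive quarters of the index set. Then $\sum_iX_i=0$ and $\sum_i\|X_i\|_F^2=32/M$. Moreover,

$$2\sum_{i<j}X_iX_j=\Big(\sum_iX_i\Big)^2-\sum_iX_i^2+\sum_{i<j}[X_i,X_j]=2[X,Y]-\sum_iX_i^2.$$

So $\|p''-2ra\|\le160r/M\le r$. Using $\|p(s)\|=r$ once more, we get

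$$p'=0,\qquad\|\dot\zeta_w\|^2\le128r^2,\qquad p''\perp p,\qquad\langle p'',a\rangle\ge r.\tag{17}$$

**Stationary points.** Suppose $\zeta$ is an $(E,\nu)$-SOSP of $\widehat F$. Then $\nabla^2(F\circ\Phi)(\zeta)\succeq-2\nu I$. Fix a slot $w$. Let $g=(\nabla_wF,0,0)$, and let $g_T$ be its component orthogonal to $p$.

If $g_T\ne0$, apply (17) with $a=-g_T/\|g_T\|$. The second derivative of $F\circ\Phi$ along that line is $\langle g,p''\rangle\le-r\|g_T\|$. Hence

$$\|g_T\|\le256\nu r.\tag{18}$$

Next let $v\perp p$ be a unit vector, and let $\bar v$ be its first $n'$ coordinates. By (16) and (18),

$$\bar v^\top\nabla^2_{ww}F\,\bar v-\frac{\langle\nabla_wF,w\rangle}{r^2}\ge-16\nu-\frac{8\|g_T\|}r\ge-2064\nu.\tag{19}$$

Some such $v$ is supported on the last two coordinates. For this $v$, (19) gives $\langle\nabla_wF,w\rangle\le2064\nu r^2<r^2/48$. Lemma 4(b) then forces $\|w\|<r/2$.

The component of $g$ along $p$ therefore has norm at most $\|g\|/2$. By (18),

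$$\|\nabla_wF\|\le512\nu r<R/2.$$

Since $\|w\|<r/2$, every unit vector in $\mathbb R^{n'}$ extends to a vector orthogonal to $p$ with squared norm at most $2$. Also $|\langle\nabla_wF,w\rangle|\le256\nu r^2$. So (19) gives

$$\lambda_{\min}(\nabla^2_{ww}F)\ge-2(2064+256)\nu>-1/6.$$

These two bounds hold for every slot. Since $k/(2R)=R/2$, Lemma 4(c) implies that $\tau_B\le1/8$ at $\Phi(\zeta)$. ∎
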